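\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ocal}{\mathcal{O}}
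\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\aSS}{\alpha_{\mathrm{SS}}}
\newcommand{\aRR}{\alpha_{\mathrm{RR}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\secref}[1]{Section~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{A Single Shuffle is Optimal:\\ Minimax Rates for Convex Optimization in a Few Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider minimizing an average of $m$ convex Lipschitz functions in dimension $d$ using a small number $P$ of passes over the data. For each of the three standard sampling schemes, we determine the best error that any first-order algorithm can guarantee, up to logarithmic factors. For every fixed $P$ and $\log^2 m\leq d\leq m^{1-\Omega(1)}$, this error is $(d/m)^{\alpha}$, where $\alpha=\frac12$ for sampling with replacement, $\alpha=1-\frac{1}{3\cdot 2^{P-1}}$ for random reshuffling, and $\alpha=1-\frac{1}{2^{P+1}-1}$ for a single shuffle that is reused in every pass. Thus, without any smoothness or strong convexity, sampling without replacement is polynomially better already after one pass, where the error is $(d/m)^{2/3}$. From the second pass on, keeping the same order is polynomially better than reshuffling. In fact, no way of accessing the data improves on a single shuffle: our lower bound holds even if the algorithm chooses adaptively which $Pm$ functions to visit. The single-shuffle algorithm uses two subgradients per visit and stores $\tilde{\Ocal}(d^3)$ numbers.
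\end{abstract}

\section{Introduction}

Training a support vector machine, fitting a quantile regression and many other learning tasks amount to solving
\begin{equation}\label{eq:obj}
\min_{\bw\in \Wcal} F(\bw) = \frac{1}{m}\sum_{i=1}^{m}f_i(\bw),
\end{equation}
where $\Wcal\subset\reals^d$ is convex and the losses $f_i(\cdot)$ are convex and Lipschitz. When $m$ is large, the losses are processed one at a time, and one can afford only a few passes over them. There are three common ways to choose their order. One can sample each loss independently (\emph{with replacement}), draw a new random permutation for each pass (\emph{random reshuffling}), or draw one random permutation and keep it (a \emph{single shuffle}). The first is the easiest to analyze. The last is the cheapest to run, since it only reads the data sequentially, and it is usually viewed as a compromise.

Shamir \cite{shamir16} studied without-replacement sampling in this few-pass regime. By combining regret bounds with transductive uniform convergence, he showed in several settings that it is not much worse than sampling with replacement, and that for regularized least squares one shuffle is enough. He left open both the removal of structural assumptions on the losses and the question of why sampling without replacement should be \emph{better}. In this paper we answer the minimax form of that question for general convex Lipschitz losses: how small an error can be guaranteed in $P$ passes, under each sampling scheme?

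\subsection{What Was Known?}

Most work on shuffling concerns stochastic gradient descent (SGD) on smooth losses. There, reshuffling beats independent sampling after sufficiently many passes \cite{gop21,njn19,rgp20}, but in the worst case the gain appears only once the number of passes exceeds the condition number \cite{ss21}. Liu \cite{liu26} recently proved that for smooth convex losses the rate of reshuffled SGD is never worse than the with-replacement rate. With the other parameters fixed, his bound is strictly better once the number of passes is of order $m$. For constant-step SGD on quadratics, a single shuffle has a worse worst-case rate than reshuffling \cite{ss20,rgp20}, and Yun et al.\ \cite{ysj21} asked whether it can be better on well-conditioned problems. The lower bounds in this literature are for specific algorithms, a point stressed in the survey \cite{survey}.

For non-smooth losses, the known results show no advantage in a few passes. The guarantee of \cite{shamir16} is $\Ocal(1/\sqrt{m})$ for linear predictors, and together with a covering argument it gives $\tilde{\Ocal}(\sqrt{d/m})$ for general losses. In very high dimension, one pass of SGD can have error $\Omega(m^{-1/4})$ \cite{klms22}, and the dimension-free upper bounds for a constant number of passes are of the same order \cite{klms22,lz25}. Lower bounds for arbitrary finite-sum algorithms, such as those of Woodworth and Srebro \cite{ws16}, are high-dimensional and count queries up to constant factors, so they do not distinguish one pass from two.

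The closest precedent for our results comes from a one-dimensional problem, that of finding the median of a randomly ordered stream with little memory \cite{mp80}. There, $\Theta(\log\log m)$ passes are necessary and sufficient for an exact answer \cite{gm09,cjp08}. In one pass, McGregor and Valiant \cite{mv12} obtained rank error $m^{1/3+o(1)}$ rather than $m^{1/2}$, by exploiting the fact that the uncertainty about the unread data shrinks towards the end of the stream. Our one-pass exponent $2/3$ is the analogue of theirs, and we owe this idea to them.

\subsection{Our Results}

Define the exponents
\[
\aSS(P)=1-\frac{1}{2^{P+1}-1}~~,~~~~\aRR(P)=1-\frac{1}{3\cdot 2^{P-1}}~.
\]
We show that the minimax error after $Pm$ visits to individual losses is $\tilde{\Theta}((d/m)^{\alpha})$, with $\alpha$ as in the table below. The precise range of parameters is given in \thmref{thm:lower}.

\begin{center}
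\begin{tabular}{lcccc}
\hline
Access to the data & $P=1$ & $P=2$ & $P=3$ & General $P$\\
\hline
With replacement & $1/2$ & $1/2$ & $1/2$ & $1/2$\\
Random reshuffling & $2/3$ & $5/6$ & $11/12$ & $\aRR(P)$\\
Single shuffle & $2/3$ & $6/7$ & $14/15$ & $\aSS(P)$\\
Arbitrary and adaptive & $2/3$ & $6/7$ & $14/15$ & $\aSS(P)$\\
\hline
\end{tabular}
\end{center}

The first row is the classical statistical rate, and is included for comparison. The other rows have the following consequences:
\begin{itemize}
\item One pass without replacement achieves error $\tilde{\Ocal}((d/m)^{2/3})$ for arbitrary convex Lipschitz losses. No algorithm that samples with replacement can match this, even with $m\log\log m$ samples.
\item For every fixed $P\geq 2$, a single shuffle achieves an error that is polynomially smaller than what \emph{any} algorithm can guarantee under random reshuffling.
\item A single shuffle is optimal among all ways of accessing the data. Importance sampling, designed permutations and adaptive random access can gain at most logarithmic factors from the same number of visits.
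\end{itemize}
These statements concern the best algorithm for each scheme. Our upper bounds use a new variance-reduced method, and we make no claim about plain SGD.

\secref{sec:prelim} defines the model. \secref{sec:upper} presents the algorithm and its guarantees, and \secref{sec:lower} presents the lower bounds. All proofs are in \secref{sec:proofs}, and \secref{sec:summary} lists some open questions.

\section{Preliminaries and Notation}\label{sec:prelim}

Vectors are written in bold, logarithms are natural, and $m\geq 2$. The symbols $\lesssim$, $\asymp$ and $\Ocal(\cdot)$ hide universal constants, and $\tilde{\Ocal}(\cdot),\tilde{\Theta}(\cdot)$ also hide powers of $\log m$. For a positive definite matrix $A$, we write $\norm{\bu}_A^2=\bu^\top A\bu$.

The domain $\Wcal\subset\reals^d$ is compact and convex, with non-empty interior. Each $f_i:\Wcal\rightarrow\reals$ is convex, and comes with a fixed choice of subgradients $\bg_i(\bw)\in\partial f_i(\bw)$. Our only assumption is that
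\begin{equation}\label{eq:lip}
\norm{\bg_i(\bw)}_*\leq 1~\text{ for all }i,\bw,~~~\text{ where }~~\norm{\bg}_*=\max_{\bu,\bu'\in\Wcal}\inner{\bg,\bu-\bu'}.
\end{equation}
Losses that are Lipschitz with respect to any norm satisfy this after we divide them by the Lipschitz constant times the diameter of $\Wcal$ in that norm. We fix a minimizer $\bw^*$ of \eqref{eq:obj}, and let
\[
e(\bw)=F(\bw)-F(\bw^*)\in[0,1]
\]
denote the error of $\bw$.

An algorithm makes a sequence of \emph{visits}. In a visit to index $i$ it is told $i$, and may \emph{query} the pair $(f_i(\bw),\bg_i(\bw))$ at points $\bw\in\Wcal$ of its choice. After $Pm$ visits it outputs a point $\hat{\bw}\in\Wcal$. With replacement, the indices are independent and uniform. Under random reshuffling, they follow $P$ independent uniform permutations of $\{1,\ldots,m\}$. Under a single shuffle, they follow one uniform permutation $\sigma$, repeated $P$ times. Under \emph{adaptive access}, the algorithm chooses each index based on everything it has seen. This last model can simulate the other three.

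We use Bernstein's inequality in the following form. If $S$ is a sum of independent random variables in $[0,2]$, then for any $\Lambda>0$,
\begin{equation}\label{eq:bernstein}
\Pr\left(|S-\E[S]|>2\sqrt{\Lambda\,\E[S]}+2\Lambda\right)\leq 2\exp(-\Lambda).
\end{equation}
The same bound holds if $S$ is the sum of a sample drawn without replacement from a list of numbers in $[0,2]$. This is because the moment generating function of such a sum is at most that of the corresponding sum with replacement \cite[Theorem 4]{hoeffding63}.

\section{Faster Rates Without Replacement}\label{sec:upper}

\begin{theorem}[Single shuffle]\label{thm:ss}
For all $m,d,P$, there is an algorithm that makes $P$ passes over a single shuffle, uses at most two subgradients per visit, and with probability at least $1-1/m$ returns $\hat{\bw}$ such that
\[
F(\hat{\bw})-F(\bw^*)~\lesssim~\left(\frac{Pd\log^3 m}{m}\right)^{\aSS(P)}.
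\]
Between visits, it stores $\Ocal(d^3\log^3 m)$ real numbers.
\end{theorem}

\begin{theorem}[Random reshuffling]\label{thm:rr}
For all $m,d,P$, there is an algorithm that makes $P$ passes under random reshuffling, uses at most two subgradients per visit, and with probability at least $1-1/m$ returns $\hat{\bw}$ such that
\[
F(\hat{\bw})-F(\bw^*)~\lesssim~\left(\frac{d\log^5 m}{m}\right)^{\aRR(P)}.
\]
\end{theorem}

Since $e(\cdot)\leq 1$, both bounds also hold in expectation. They are trivial if $d>m$, so we assume $d\leq m$ from now on. Taking $P=\lceil\log_2\log m\rceil$ in \thmref{thm:ss} gives error $\tilde{\Ocal}(d/m)$.

\begin{remark}[Streams and distributed data]
Because of its small memory, the algorithm of \thmref{thm:ss} is also relevant for losses such as the hinge loss, where a query may reveal the whole data point and the difficulty is that the data cannot be stored. It also applies to data partitioned at random between machines. Each machine shuffles its share once, and the machines hand the state of the algorithm to one another in turn.
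\end{remark}

\begin{remark}[The dimension]
Some dependence on $d$ is unavoidable. If $d$ is a large multiple of $Pm$, then $2Pm$ queries cannot guarantee error $o(1/\sqrt{Pm})$ even when all the losses are identical \cite{ny83}.
\end{remark}

The exponents come from two effects. First, when $n$ losses remain unread, their random fluctuation changes $F(\cdot)$ by only about $\sqrt{dn}/m$. To benefit from this, we must keep correcting for the fact that the other losses were queried at older points. Second, these corrections involve only the gaps between convex functions and their tangents. The gaps are non-negative, so their variance is at most a constant times their mean, and $n$ samples suffice to reach accuracy $d/n$. (Carmon et al.\ \cite{cly23} used this property of Bregman divergences to bound the sample complexity of empirical risk minimization.) The two quantities $\sqrt{dn}/m$ and $d/n$ meet at $(d/m)^{2/3}$.

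In later passes, an unread loss is represented by its tangent from the previous pass, which reduces the fluctuation. Under a single shuffle, the losses that are still unread near the end of a pass are exactly those that were read near the end of the previous one. They therefore have the most accurate tangents. Reshuffling destroys this alignment.

\subsection{Anchors}

The problem is invariant to affine changes of coordinates. By John's theorem, we may therefore assume that $\Wcal$ contains the Euclidean unit ball and is contained in the Euclidean ball of radius $d$, both centered at $\mathbf{0}$. Let $\Ncal=\Wcal\cap\frac{1}{md}\mathbb{Z}^d$, so that $\log|\Ncal|\lesssim d\log m$. For $\bw\in\Wcal$, let $[\bw]$ be a point of $\frac{1}{md}\mathbb{Z}^d$ nearest to $(1-\frac1m)\bw$. Then $[\bw]=(1-\frac1m)\bw+\frac1m\bw'$ for some $\bw'$ in the unit ball, and hence
\begin{equation}\label{eq:round}
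[\bw]\in\Ncal~~~\text{ and }~~~|\inner{\bg,[\bw]-\bw}|\leq\norm{\bg}_*/m~\text{ for all }\bg.
\end{equation}
All our queries will be in $\Ncal$. We set $\Lambda=c_0\,d\log m$ for a sufficiently large universal constant $c_0$.

For $\by\in\Ncal$ and $\bu\in\Wcal$, define the \emph{residual}
\[
D_i(\bu,\by)=f_i(\bu)-f_i(\by)-\inner{\bg_i(\by),\bu-\by}\in[0,2].
\]
We use an extra symbol $\circ$ for what is known before the permutation is drawn. It specifies, for each $i$, an affine function $\ell_i$ with a known slope $\bg_i(\circ)$, such that $\norm{\bg_i(\circ)}_*\leq 1$ and $D_i(\bu,\circ):=f_i(\bu)-\ell_i(\bu)\in[0,2]$ on $\Wcal$. By default $\ell_i\equiv\min_{\Wcal}f_i$, so that $\bg_i(\circ)=\mathbf{0}$. For every $\by\in\Ncal\cup\{\circ\}$,
\begin{equation}\label{eq:identity}
\inner{\bg_i(\by),\bu-\bu'}=f_i(\bu)-f_i(\bu')-D_i(\bu,\by)+D_i(\bu',\by).
\end{equation}
Let $D(\bu,\by)$ and $\bG(\by)$ be the averages of $D_i(\bu,\by)$ and $\bg_i(\by)$ over $i=1,\ldots,m$.

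\begin{definition}
An \emph{anchor} is a probability distribution $\pi$ on $\Ncal\cup\{\circ\}$. We write $D_i(\bu,\pi)$, $D(\bu,\pi)$ and $\bG(\pi)$ for expectations over $\by\sim\pi$. The anchor is \emph{$\Delta$-good} if
\[
D(\bu,\pi)\leq 33\,(e(\bu)+\Delta)~~\text{ for all }\bu\in\Wcal.
\]
\end{definition}

Every anchor is $\Delta$-good for $\Delta\geq1$. Anchors replace the snapshot point of SVRG \cite{jz13}. We need a distribution because, for a non-smooth function, the tangent at a single near-optimal point may be a poor approximation at other near-optimal points.

Algorithm \ref{alg:refine} turns an anchor $\pi$ and an estimate $\ba$ of $\bG(\pi)$ into a better anchor. It runs the Online Newton Step \cite{hak07} on SVRG-type gradient estimates, and its analysis uses a second-order regret bound in the spirit of \cite{ek16}. As in \cite{aps11}, a determinant argument shows that updates are rare, and this keeps the support of the new anchor small. The parameter $\eta$ is a small universal constant.

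\begin{algorithm}[t]\caption{$\textsc{Refine}(\pi,\ba,\Delta)$}\label{alg:refine}
\begin{algorithmic}
\STATE If $\Delta\geq 1$, return $\pi$
\STATE $n:=\lceil\Lambda/(\eta\Delta)\rceil$,~~$\bw:=\mathbf{0}$,~~$\bV:=\mathbf{0}$,~~$A:=I/d^2$
\FOR{$t=1,\ldots,n$, with $i_t$ the index of the next loss}
\STATE $\bz_t:=[\bw]$, and draw $\by_t\sim\pi$
\STATE $\bv_t:=\bg_{i_t}(\bz_t)-\bg_{i_t}(\by_t)+\ba$,~~~$\bV:=\bV+\eta\bv_t$
\IF{$\bV^\top A^{-1}\bV\geq 1/(68\Lambda)$ or $t=n$}
\STATE $A:=A+\bV\bV^\top$;~~~$\bw:=\arg\min_{\bu\in\Wcal}\norm{\bu-(\bw-A^{-1}\bV)}_A$;~~~$\bV:=\mathbf{0}$
\ENDIF
\ENDFOR
\STATE Return the empirical distribution of $\bz_1,\ldots,\bz_n$
\end{algorithmic}
\end{algorithm}

\subsection{The Algorithm}

The main algorithm has three parameters: $\mu$ and $\tau$, which are powers of two with $\mu\leq\tau\leq\frac12$, and $\theta_0>0$. Let $x_0<x_1<\cdots<x_J$ be the sequence
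\[
0,~\mu,~2\mu,~4\mu,~\ldots,~\tfrac12,~\tfrac34,~\tfrac78,~\ldots,~1-\tau,~1.
\]
Put $m_j=\lfloor x_jm\rfloor$ and $r_j=1-x_{j-1}$. We divide the positions of a pass into \emph{blocks} $I_j=\{m_{j-1}+1,\ldots,m_j\}$, which first grow and then shrink geometrically. Each block is divided into $P+2$ consecutive \emph{cells}, whose lengths differ by at most one. Block $j$ of pass $s$ uses an anchor $\pi_{s,j}$, whose intended quality is
\begin{equation}\label{eq:targets}
\Delta_{s,j}=\theta_s\cdot\frac{r_j}{x_j}~,~~~\text{ where }~~\theta_s=\sqrt{\mu\,\theta_{s-1}}~\text{ for }s\geq1.
\end{equation}

Algorithm \ref{alg:main} maintains a sum $\bT$ that contains exactly one subgradient of each loss, as in SAG \cite{lsb12}. These subgradients were taken at outdated anchors, and we correct for this in two ways. For the current pass we use a telescoping sum of differences, as in SARAH \cite{sarah17}. For the previous pass we use one direct comparison.

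\begin{algorithm}[t]\caption{Variance Reduction over a Single Shuffle $\sigma$}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Parameters:} $P,\mu,\tau,\theta_0$
\STATE $\bT:=\sum_{i=1}^m\bg_i(\circ)$, and let each $\pi_{0,j}$ be the point mass at $\circ$
\FOR{$s=1,\ldots,P$}
\STATE Let $\pi_{s,1}$ be the point mass at $\mathbf{0}$
\FOR{$j=1,\ldots,J$}
\STATE At every position $t\in I_j$, draw $\by_t\sim\pi_{s,j}$ and query $\bg_{\sigma(t)}(\by_t)$. In addition:
\STATE \textbf{Cell $1$} (if $j>1$): draw $\by'_t\sim\pi_{s,j-1}$
\STATE ~~~~~~$\bp_j:=$ the average of $\bg_{\sigma(t)}(\by_t)-\bg_{\sigma(t)}(\by'_t)$ over the cell
\STATE \textbf{Cell $2$}: draw $\by'_t\sim\bar{\pi}:=\sum_{l\geq j}\frac{|I_l|}{m-m_{j-1}}\,\pi_{s-1,l}$
\STATE ~~~~~~$\bq_j:=$ the average of $\bg_{\sigma(t)}(\by_t)-\bg_{\sigma(t)}(\by'_t)$ over the cell
\STATE $\ba:=\frac1m\left(\bT+\sum_{l=2}^{j}m_{l-1}\bp_l+(m-m_{j-1})\,\bq_j\right)$
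\STATE \textbf{Cell $s+2$} (if $j<J$): $\pi_{s,j+1}:=\textsc{Refine}(\pi_{s,j},\ba,\Delta_{s,j+1})$, using the same draws $\by_t$
\STATE At the end of the block, replace its old contribution to $\bT$ by $\sum_{t\in I_j}\bg_{\sigma(t)}(\by_t)$
\ENDFOR
\ENDFOR
\STATE Return the mean $\hat{\bw}$ of $\pi_{P,J}$
\end{algorithmic}
\end{algorithm}

Both theorems follow from the next proposition. For \thmref{thm:rr}, we apply it once per pass with $P=1$, and let $\circ$ stand for the tangents stored in the preceding pass.

\begin{proposition}\label{prop:main}
There is a universal constant $c_1$ for which the following holds. Suppose that
\[
\mu\geq\frac{c_1P\Lambda\log^2m}{m}~~,~~~~\theta_P\tau^2\geq\frac{\mu}{4}~~,~~~~D(\bu,\circ)\leq 66\,(e(\bu)+\theta_0\tau)~\text{ for all }\bu\in\Wcal.
\]
Then with probability at least $1-m^{-2}$, every anchor $\pi_{s,j}$ with $s\geq1$ is $\Delta_{s,j}$-good, and $e(\hat{\bw})\leq 32\,\theta_P\tau$. Moreover, on the same event, the points $\by_t$ drawn in the last pass satisfy
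\begin{equation}\label{eq:table}
\frac1m\sum_{t=1}^mD_{\sigma(t)}(\bu,\by_t)~\leq~66\,e(\bu)+\Ocal(\theta_P\log m)~~\text{ for all }\bu\in\Wcal.
\end{equation}
\end{proposition}

\section{Matching Lower Bounds}\label{sec:lower}

The lower bounds apply to arbitrary randomized algorithms. They allow unlimited memory and computation, and polynomially many queries in each visit.

\begin{theorem}\label{thm:lower}
Let $\alpha=\aSS(P)$ for adaptive access (and hence also for a single shuffle), $\alpha=\aRR(P)$ for random reshuffling, and $\alpha=\frac12$ for sampling with replacement. Suppose that $m$ exceeds a universal constant, and that
\[
d\geq\log^2m~~,~~~~2^P\leq\log m~~,~~~~(m/d)^{1-\alpha}\geq\log^5m.
\]
Then for every algorithm that makes $Pm$ visits and at most $m^{10}$ queries in total, there are convex losses on $\Wcal=[-1,1]^d$ satisfying \eqref{eq:lip} for which
\[
\E\left[F(\hat{\bw})-F(\bw^*)\right]~\gtrsim~\frac{1}{\log^7m}\left(\frac{d}{m}\right)^{\alpha}.
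\]
\end{theorem}

For the two shuffling schemes, the last two conditions only exclude parameters for which our upper bounds are already $\tilde{\Ocal}(d/m)$.

\begin{remark}[Euclidean geometry]
In the Euclidean norm, the cube has diameter $2\sqrt{d}$, and the losses above are $\frac12$-Lipschitz. So under the usual Euclidean normalization, the lower bounds lose a factor of at most $\sqrt{d}$, while the upper bounds hold as stated. In particular, the exponents of $m$ in our table are also exact in the Euclidean setting when $\log^2m\leq d\leq m^{o(1)}$.
\end{remark}

The hard instance hides a sequence of directions $\bv_0,\bv_1,\ldots$ that must be discovered in order, as in \cite{nem94,ws16}. In our construction, the direction $\bv_\ell$ is encoded in the \emph{sum} of many noisy terms, which are scattered among the losses. The noise sums to zero, so $\bv_\ell$ emerges only once almost all these terms have been seen. Moreover, the terms vanish except at points correlated with $\bv_{\ell-1}$, so visits made before $\bv_{\ell-1}$ is known are useless. Each direction thus costs almost a full pass. The small savings add up to a short final window, and the terms of the last level are so rare that this window contains none of them.

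\section{Proofs}\label{sec:proofs}

We begin with the two tools behind the upper bounds: concentration of residuals, and the guarantee of Algorithm \ref{alg:refine}. The constants are fixed in the order $c_0,\eta,c_1$.

\subsection{Concentration of Residuals}

Let $\Ecal$ be the event that for every interval of positions $I$, every $\bu\in\Ncal\cup\{\bw^*\}$ and every anchor $\pi$,
\begin{equation}\label{eq:event}
\left|\sum_{t\in I}D_{\sigma(t)}(\bu,\pi)-|I|\,D(\bu,\pi)\right|~\leq~2\sqrt{\Lambda|I|\,D(\bu,\pi)}+2\Lambda.
\end{equation}
By Jensen's inequality, it is enough that this holds for point masses $\pi$. So by \eqref{eq:bernstein} and a union bound, $\Ecal$ fails with probability at most $2m^2(|\Ncal|+1)^2\exp(-\Lambda)\leq m^{-4}$. Note that \eqref{eq:event} covers anchors that depend on $\sigma$, which is essential when the permutation is reused.

The next lemma shows that the main part of the noise in a sum of subgradients does not depend on the anchor. That part is
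\[
\Phi_I(\bu)=\sum_{t\in I}\left(f_{\sigma(t)}(\bu)-f_{\sigma(t)}(\bw^*)-e(\bu)\right).
\]

\begin{lemma}\label{lem:sums}
Let $I$ be an interval and $\pi$ a possibly random anchor. Suppose that given $\sigma$ and $\pi$, the points $(\by_t)_{t\in I}$ are independent with distribution $\pi$. Then outside an event of probability $m^{-4}$, the event $\Ecal$ implies that for all $\bu\in\Wcal$,
\begin{align}
\left|\sum_{t\in I}D_{\sigma(t)}(\bu,\by_t)-|I|\,D(\bu,\pi)\right|&~\lesssim~\sqrt{\Lambda|I|\,D(\bu,\pi)}+\Lambda,\label{eq:sums1}\\
\left|\sum_{t\in I}\inner{\bg_{\sigma(t)}(\by_t)-\bG(\pi),\bu-\bw^*}-\Phi_I(\bu)\right|&~\lesssim~\sqrt{\Lambda|I|\left(D(\bu,\pi)+D(\bw^*,\pi)\right)}+\Lambda.\label{eq:sums2}
\end{align}
\end{lemma}
\begin{proof}
Condition on $\sigma$ and $\pi$. For each $\bu\in\Ncal\cup\{\bw^*\}$, apply \eqref{eq:bernstein} to $\sum_{t\in I}D_{\sigma(t)}(\bu,\by_t)$, and take a union bound. The conditional mean is $\sum_{t\in I}D_{\sigma(t)}(\bu,\pi)$. On $\Ecal$ it satisfies \eqref{eq:event}, and in particular it is $\Ocal(|I|D(\bu,\pi)+\Lambda)$. This gives \eqref{eq:sums1} for these $\bu$. For any other $\bu$, replacing it by $[\bu]$ changes each residual by at most $2/m$, by \eqref{eq:round}. So the sums change by at most $2$, and \eqref{eq:sums1} holds on all of $\Wcal$.

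By \eqref{eq:identity}, the expression inside the absolute value in \eqref{eq:sums2} equals the one in \eqref{eq:sums1} at $\bw^*$, minus the one at $\bu$.
\end{proof}

\subsection{Analysis of Algorithm \ref{alg:refine}}

Let $A_0=I/d^2$. If $n\leq m$ and $\norm{\ba}_*\leq m$, then the trace of $A$ is always at most $m^{\Ocal(1)}$, because the Euclidean norm of a vector is at most its $\norm{\cdot}_*$ norm. For $c_0$ large enough, it follows that
\begin{equation}\label{eq:det}
\log\left(\det A/\det A_0\right)\leq\Lambda-1.
\end{equation}
Every update except possibly the last multiplies $\det A$ by at least $1+1/(68\Lambda)$. Hence the returned anchor is supported on $\Ocal(\Lambda^2)$ points.

\begin{lemma}\label{lem:refine}
Let $\Delta<1$. Suppose that $\textsc{Refine}(\pi,\ba,\Delta)$ runs on the first $n$ positions of a cell of length at least $2n$. Suppose also that given $\pi$, $\ba$ and the set of losses in the cell, their order is uniformly random. Then outside an event of probability $m^{-4}$, the following holds. If $\Ecal$ occurs, $\pi$ is $4\Delta$-good, and
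\begin{equation}\label{eq:bias}
|\inner{\ba-\bG(\pi),\bu-\bw^*}|\leq\Delta/8~~\text{ for all $\bu\in\Wcal$ with }e(\bu)\leq\Delta,
\end{equation}
then the returned anchor is $\Delta$-good, and its mean has error at most $32\Delta$.
\end{lemma}
\begin{proof}
Condition on the set of losses in the cell, and on $\pi,\ba$ satisfying the assumptions. If $e(\bu)>\Delta$, then by convexity the point
\begin{equation}\label{eq:shrink}
\bu'=\bw^*+\frac{\Delta}{e(\bu)}(\bu-\bw^*)
\end{equation}
has $e(\bu')\leq\Delta$. So \eqref{eq:bias} gives
\begin{equation}\label{eq:bias2}
|\inner{\ba-\bG(\pi),\bu-\bw^*}|\leq(e(\bu)+\Delta)/8~~\text{ for all }\bu\in\Wcal.
\end{equation}
In particular, $\norm{\ba-\bG(\pi)}_*\leq\frac12$ and $\norm{\bv_t}_*\leq4$. Also, $n\leq m$ implies $\Delta\geq\Lambda/m\geq8/m$.

Fix $\bu\in\Ncal$ with $e(\bu)\leq2\Delta$. Let $\bw_t,\bV_t$ be the values of $\bw,\bV$ at the start of step $t$, and let $\E_t$ denote expectation given the earlier steps. Define
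\[
X_t=\inner{\bv_t,\bw_t-\bu}~~,~~~~\rho_t=\inner{\bG(\bz_t),\bz_t-\bu}+3\Delta.
\]
By convexity, $\rho_t\geq e(\bz_t)+\Delta>0$.

\emph{Step 1: The moments of $X_t$.} By \eqref{eq:round}, $X_t$ differs by at most $4/m\leq\Delta/2$ from
\begin{equation}\label{eq:three}
\inner{\bv_t,\bz_t-\bu}=D_{i_t}(\bu,\bz_t)+D_{i_t}(\bz_t,\by_t)-D_{i_t}(\bu,\by_t)+\inner{\ba,\bz_t-\bu}.
\end{equation}
If $i_t$ were uniform on $\{1,\ldots,m\}$, the three residuals would have means $D(\bu,\bz_t)$, $D(\bz_t,\pi)$ and $D(\bu,\pi)$. The first equals $e(\bu)-e(\bz_t)+\rho_t-3\Delta\leq\rho_t$. The other two are $\Ocal(\rho_t)$, since $\pi$ is $4\Delta$-good. The mean of \eqref{eq:three} would then be
\[
\rho_t-3\Delta+\inner{\ba-\bG(\pi),\bz_t-\bu},
\]
and by \eqref{eq:bias2} the last term is at most $(\rho_t+3\Delta)/8$ in absolute value. Comparing with \eqref{eq:three} also shows that $|\inner{\ba,\bz_t-\bu}|\lesssim\rho_t$.

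In fact, $i_t$ is uniform on the unread part of the cell, which is an interval of at least $n$ positions. Since $\Lambda/n\leq\eta\Delta\leq\eta\rho_t$, \eqref{eq:event} shows that this changes each of the three means by $\Ocal(\sqrt{\eta}\,\rho_t)$. The residuals are non-negative, so for $\eta$ small enough we get on $\Ecal$ that
\begin{equation}\label{eq:moments}
\E_t[X_t]\geq\tfrac34\rho_t-4\Delta~~~\text{ and }~~~\E_t[X_t^2]\leq4\,\E_t|X_t|\lesssim\rho_t.
\end{equation}

\emph{Step 2: A martingale bound.} Let $S_t$ be $\inner{\bV_t,\bw_t-\bu}$ clipped to $[-\frac12,\frac12]$. It is determined before step $t$. Define
\[
U_t=\eta(1-S_t)X_t-\tfrac12\eta^2X_t^2.
\]
For $\eta\leq\frac18$ we have $|U_t|\leq2\eta|X_t|\leq1$. Since $\exp(-x)\leq1-x+x^2$ on $[-1,1]$, the process
\[
\exp\Big(\sum_{t\leq k}\left(-U_t+\E_t[U_t]-\E_t[U_t^2]\right)\Big)
\]
is a non-negative supermartingale starting at $1$. By the maximal inequality, it stays below $\exp(\Lambda)$ with probability at least $1-\exp(-\Lambda)$. A union bound over $\bu\in\Ncal$ gives the exceptional event in the lemma. On $\Ecal$, \eqref{eq:moments} gives, for $\eta$ small enough,
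\[
\E_t[U_t]-\E_t[U_t^2]~\geq~\eta\left(\tfrac38\rho_t-6\Delta\right)-\Ocal(\eta^2\rho_t)~\geq~\tfrac{\eta}{4}\rho_t-6\eta\Delta.
\]
Since $6\eta n\Delta\leq6(\Lambda+1)\leq7\Lambda$, we conclude that
\begin{equation}\label{eq:mart}
\sum_{t\leq k}U_t~\geq~\frac{\eta}{4}\sum_{t\leq k}\rho_t-8\Lambda~~~\text{ for all }k\leq n.
\end{equation}

\emph{Step 3: The regret bound.} Consider an update from $(\bw,A)$ to $(\bw',A')$, where $A'=A+\bV\bV^\top$. Let $Z=\inner{\bV,\bw-\bu}$, which is the sum of $\eta X_t$ over the steps since the previous update. Projection does not increase distances, so
\[
\norm{\bw'-\bu}_{A'}^2~\leq~\norm{\bw-\bu}_{A'}^2-2Z+\bV^\top A'^{-1}\bV~\leq~\norm{\bw-\bu}_A^2+Z^2-2Z+\log\frac{\det A'}{\det A}.
\]
The second inequality uses $\bV^\top A'^{-1}\bV=1-\det A/\det A'$. If no clipping occurred in these steps, then expanding $Z^2$ shows that $Z-\frac12Z^2$ is the sum of their $U_t$. Hence, if an update takes place at step $k$ and no clipping has occurred so far, then \eqref{eq:det} and $\norm{\bu}_{A_0}\leq1$ give $\norm{\bw'-\bu}_{A'}^2+2\sum_{t\leq k}U_t\leq\Lambda$. Together with \eqref{eq:mart},
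\begin{equation}\label{eq:potential}
\norm{\bw'-\bu}_{A'}^2+\frac{\eta}{2}\sum_{t\leq k}\rho_t~\leq~17\Lambda.
\end{equation}
At the start of every step up to the next update, we have $\bV_t^\top A'^{-1}\bV_t<1/(68\Lambda)$. By Cauchy--Schwarz and \eqref{eq:potential}, $|\inner{\bV_t,\bw'-\bu}|\leq\frac12$, so there is again no clipping. The same argument applies before the first update. By induction, \eqref{eq:potential} holds for $k=n$, and therefore $\frac1n\sum_t\rho_t\leq34\Lambda/(\eta n)\leq34\Delta$.

\emph{Step 4: The new anchor.} Consider the affine function $\Gamma(\bu)=\frac1n\sum_t\inner{\bG(\bz_t),\bz_t-\bu}$. We have shown that $\Gamma(\bu)\leq31\Delta$ for all $\bu\in\Ncal$ with $e(\bu)\leq2\Delta$. By rounding, $\Gamma(\bu)\leq32\Delta$ for all $\bu\in\Wcal$ with $e(\bu)\leq\Delta$. In particular,
\[
0\leq\frac1n\sum_te(\bz_t)\leq\Gamma(\bw^*)\leq32\Delta,
\]
which bounds the error of the mean by Jensen's inequality. If $e(\bu)>\Delta$, take $\bu'$ from \eqref{eq:shrink}. Since $\Gamma(\bw^*)\geq0$, we get $\frac{\Delta}{e(\bu)}\Gamma(\bu)\leq\Gamma(\bu')\leq32\Delta$. Thus $\Gamma(\bu)\leq32(e(\bu)+\Delta)$ on all of $\Wcal$, and the returned anchor $\pi'$ satisfies
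\[
D(\bu,\pi')=e(\bu)-\frac1n\sum_te(\bz_t)+\Gamma(\bu)\leq33\,(e(\bu)+\Delta).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}

\emph{The parameters.} Put $\lambda=P\Lambda/m$ and $\kappa=\sqrt{\lambda/\mu}\leq1/(\sqrt{c_1}\log m)$. We have $J\lesssim\log m$ and $\frac12x_jr_j\leq x_j-x_{j-1}\leq x_jr_j$. Since $\mu m$ is a large multiple of $P$, rounding affects lengths only by constant factors. Thus $|I_j|\asymp mx_jr_j$ and $m-m_{j-1}\asymp mr_j$, and the cells of block $j$ have length $\asymp mx_jr_j/P$.

The assumption $\theta_P\tau^2\geq\mu/4$ gives $\theta_P\geq\mu$. Since $\theta_{s-1}=\theta_s^2/\mu$, it follows that $\theta_0\geq\cdots\geq\theta_P\geq\mu$. Hence for all $s$ and $j$,
\begin{equation}\label{eq:params}
\theta_s\tau^2\geq\frac{\mu}{4}~~~\text{ and }~~~\Delta_{s,j}~\geq~\theta_sr_j~\geq~\theta_s\tau~\geq~\frac{\sqrt{\mu\theta_s}}{2}~\geq~\frac{\mu}{2}.
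\end{equation}
Also, $\Delta_{s,1}=\theta_s/\mu\geq1$, $\Delta_{s,J}=\theta_s\tau$, and $\Delta_{s,j+1}\leq\Delta_{s,j}\leq4\Delta_{s,j+1}$.

\emph{The lemmas apply.} For $j<J$, the length of a cell in block $j$, multiplied by $\Delta_{s,j+1}$, is at least a constant times $m\theta_sr_j^2/P\geq m\mu/(4P)=\Lambda/(4\kappa^2)$. So for $c_1$ large, the cells are long enough for \lemref{lem:refine}.

That lemma also requires a random order within the cell, although the cell may have been read in earlier passes. To verify this, attach the random bits used for the draws to pairs (pass, index of the loss), rather than to positions. This does not change the distribution of the run. Before pass $s$, cell $s+2$ of block $j$ affects the algorithm only through sums of the form $\sum_t\bg_{\sigma(t)}(\by_t)$ over the cell. Such a sum is unchanged when the cell is permuted. By induction over the passes, permuting the cell does not change the input of the call to \textsc{Refine} that uses it. So given this input and the set of losses in the cell, their order is uniform.

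We apply \lemref{lem:refine} to every call with $\Delta_{s,j+1}<1$. We apply \lemref{lem:sums} to every block sum, including the initial sums of $\bg_{\sigma(t)}(\circ)$, and to the cell sums that define $\bp_j$ and $\bq_j$. There are $\Ocal(PJ)\leq m$ applications. So with probability at least $1-m^{-2}$, the event $\Ecal$ occurs and none of the exceptional events does. We assume this from now on.

\emph{The induction.} We show that the anchors are good, in the order in which they are created. This is trivial when the target is at least $1$, and in particular for $\pi_{s,1}$. So fix $s\geq1$ and $j<J$ with $\Delta:=\Delta_{s,j+1}<1$, and suppose that all earlier anchors are good. Then $\pi_{s,j}$ is $4\Delta$-good, and it remains to verify \eqref{eq:bias}.

Write $\bG_l=\bG(\pi_{s,l})$. Summation by parts gives
\[
m\bG_j=\sum_{l<j}|I_l|\,\bG_l+\sum_{l\geq j}|I_l|\,\bG(\pi_{s-1,l})+\sum_{l=2}^jm_{l-1}(\bG_l-\bG_{l-1})+(m-m_{j-1})\left(\bG_j-\bG(\bar{\pi})\right).
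\]
The vector $m\ba$ is obtained by replacing each term on the right with its sampled version, the first two sums becoming $\bT$. Fix $\bu$ with $e(\bu)\leq\Delta$, and apply \eqref{eq:sums2} to each sampled sum in $\inner{\ba-\bG_j,\bu-\bw^*}$.

All the terms $\Phi_I(\bu)$ cancel. In $\bp_l$ and $\bq_j$, the same cell appears once with each sign. In $\bT$, every block appears exactly once, and $\sum_{l=1}^J\Phi_{I_l}(\bu)=0$ because $\sigma$ is a permutation. We bound the remaining errors using \eqref{eq:params}, the relation $\Delta\asymp\theta_sr_j/x_j$, and
\[
\sqrt{\lambda\theta_s}=\kappa\sqrt{\mu\theta_s}\leq2\kappa\Delta~~,~~~~\sqrt{\lambda\theta_{s-1}}=\kappa\theta_s~~,~~~~\lambda\leq\frac{\lambda}{\tau}=\frac{\kappa^2\mu}{\tau}\leq4\kappa^2\Delta.
\]
\begin{itemize}
\item \emph{Block $l<j$ in $\bT$.} The mean residuals at $\bu$ and $\bw^*$ are $\Ocal(\Delta_{s,l})$. The error is at most a constant times
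\[
\sqrt{\lambda x_lr_l\Delta_{s,l}}+\lambda~\leq~\sqrt{\lambda\theta_s}+\lambda~\lesssim~\kappa\Delta.
\]
\item \emph{Block $l\geq j$ in $\bT$.} The mean residuals are $\Ocal(\Delta_{s-1,l}+\Delta)$. For $s=1$, this is the assumption on $\circ$, because $\Delta_{0,l}\geq\theta_0\tau$. The error is at most a constant times
\[
\sqrt{\lambda x_lr_l\Delta_{s-1,l}}+\sqrt{\lambda\Delta}+\lambda~=~\kappa\theta_sr_l+\sqrt{\lambda\Delta}+\lambda~\lesssim~\kappa\Delta.
\]
\item \emph{The difference $\bp_l$, for $2\leq l\leq j$.} Its weight in $\ba$ is at most $x_l$, and both anchors have mean residuals $\Ocal(\Delta_{s,l})$. The error is at most a constant times
\[
x_l\left(\sqrt{\frac{\lambda\Delta_{s,l}}{x_lr_l}}+\frac{\lambda}{x_lr_l}\right)~=~\sqrt{\lambda\theta_s}+\frac{\lambda}{r_l}~\lesssim~\kappa\Delta.
\]
\item \emph{The difference $\bq_j$.} Its weight is $\Ocal(r_j)$. The mean residuals of $\pi_{s,j}$ are $\Ocal(\Delta)$, and those of $\bar{\pi}$ are at most a constant times
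\[
\Delta+\frac{1}{r_j}\sum_{l\geq j}x_lr_l\Delta_{s-1,l}~\leq~\Delta+J\theta_{s-1}r_j~\lesssim~\frac{J\theta_{s-1}r_j}{x_j}.
\]
Since $\lambda=\kappa^2\mu\leq2\kappa^2\theta_sr_j$, the error is at most a constant times
\[
r_j\left(\frac{\sqrt{\lambda J\theta_{s-1}}}{x_j}+\frac{\lambda}{x_jr_j}\right)~=~\sqrt{J}\,\kappa\,\frac{\theta_sr_j}{x_j}+\frac{\lambda}{x_j}~\lesssim~\sqrt{J}\,\kappa\Delta.
\]
\end{itemize}
The total is $\Ocal(J\kappa\Delta)$, which is at most $\Delta/8$ for $c_1$ large enough. This proves \eqref{eq:bias}, and \lemref{lem:refine} completes the induction. The same lemma gives $e(\hat{\bw})\leq32\Delta_{P,J}=32\,\theta_P\tau$, a bound that is trivial if $\Delta_{P,J}\geq1$.

Finally, \eqref{eq:sums1} and the arithmetic-geometric mean inequality show that in the last pass,
\[
\sum_{t\in I_j}D_{\sigma(t)}(\bu,\by_t)~\leq~2|I_j|\,D(\bu,\pi_{P,j})+\Ocal(\Lambda)~\leq~66\,|I_j|\,e(\bu)+\Ocal(m\theta_P).
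\]
Summing over $j$ gives \eqref{eq:table}.\qed

\subsection{Proof of \thmref{thm:ss}}

Let $\mu$ be the smallest power of two that is at least $c_1P\Lambda\log^2(m)/m$. If $\mu>\frac12$, any point of $\Wcal$ satisfies the bound. Otherwise, let $\tau_0=\mu^{1/(2^{P+1}-1)}\in[\mu,1)$, and let $\tau$ be the largest power of two not exceeding $\tau_0$. Then $\mu\leq\tau\leq\frac12$. Take $\theta_0=1/\tau$ and the default $\circ$, for which $D(\bu,\circ)\leq1=\theta_0\tau$. Solving \eqref{eq:targets} gives $\theta_P=\mu\,(\mu\tau)^{-2^{-P}}$, so
\[
\frac{\theta_P\tau^2}{\mu}=\left(\frac{\tau}{\tau_0}\right)^{2-2^{-P}}\in\left[\tfrac14,1\right].
\]
Proposition \ref{prop:main} now gives $e(\hat{\bw})\leq32\,\theta_P\tau\leq32\mu/\tau\leq64\,\mu^{\aSS(P)}$.

Each position is queried at $\by_t$ and at no more than one other point. We always have $\norm{\ba}_*\leq2J+3\leq m$, so by the discussion of \eqref{eq:det}, every anchor has $\Ocal(\Lambda^2)$ support points. The algorithm stores the anchors of two consecutive passes, $\Ocal(J)$ further vectors and one $d\times d$ matrix. This amounts to $\Ocal(J\Lambda^2d)=\Ocal(d^3\log^3m)$ numbers.\qed

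\subsection{Proof of \thmref{thm:rr}}

Let $\mu$ be the smallest power of two that is at least $c_1\Lambda\log^2(m)/m$. Let $\nu=c_2\mu\log^2m$ for a large universal constant $c_2$. We may assume that $\nu\leq\frac12$. We may also assume that $P\leq m$, since further passes improve the stated bound by at most a constant factor.

In each pass we run the one-pass version of Algorithm \ref{alg:main}, and store $\bg_{\sigma(t)}(\by_t)$ for every loss. In the next pass, $\circ$ stands for the corresponding tangents. These are fixed before the next permutation is drawn, so Proposition \ref{prop:main} applies conditionally on the past. We claim that after $s\leq P-1$ passes,
\[
D(\bu,\circ)\leq66\,(e(\bu)+\delta_s)~~\text{ for all }\bu\in\Wcal,~~~\text{ where }~\delta_s=\nu^{1-2^{-s}}\in(\mu,1].
\]
This holds for $s=0$. In pass $s\leq P-1$, use $\tau=\frac12$ and $\theta_0=2\delta_{s-1}$. Then $\theta_1=\sqrt{2\mu\delta_{s-1}}\geq\mu$, so the proposition applies. By \eqref{eq:table} the claim follows, since $\Ocal(\theta_1\log m)\leq\sqrt{\nu\delta_{s-1}}=\delta_s$ for $c_2$ large.

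In the last pass, let $\delta=\delta_{P-1}$, let $\tau$ be the largest power of two not exceeding $(\mu/\delta)^{1/3}$, and let $\theta_0=\delta/\tau$. Then $\mu\leq\tau\leq\frac12$ and $\theta_1\tau^2=\sqrt{\mu\delta\tau^3}\in[\mu/4,\mu]$. Hence
\[
e(\hat{\bw})~\leq~\frac{32\mu}{\tau}~\leq~64\,\mu^{2/3}\delta^{1/3}~\leq~64\,\nu^{\frac23+\frac13(1-2^{1-P})}~=~64\,\nu^{\aRR(P)}.
\]
The total failure probability is at most $P/m^2\leq1/m$.\qed

\subsection{Proof of \thmref{thm:lower}}

Throughout this subsection, $m$ is sufficiently large and $L=\lceil\log^2m\rceil$. All three bounds follow from one lemma.

\begin{lemma}\label{lem:chain}
Let $d\geq\log^2m$ and $0\leq h\leq\log_2\log m$. Let $N_0,\ldots,N_h$ be integers and $N_{h+1}\geq1$ a real number, such that $N_0\leq m/d$ and $N_{\ell+1}\leq N_\ell/32$ for all $\ell\leq h$. Then there is a distribution over instances on $[-1,1]^d$ satisfying \eqref{eq:lip}, with the following property.

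Consider any algorithm with adaptive access that makes at most $m^{10}$ queries. Suppose its visits are divided into consecutive windows $0,\ldots,h$ of fixed lengths, and it visits at most $s_\ell$ distinct indices in window $\ell$. Suppose that for each $\ell$, the integer $s_\ell$ satisfies
\[
\text{\emph{(a)}}~~1-\frac{s_\ell}{m}\geq\frac{L^2N_{\ell+1}^2}{N_\ell}~~~~~~\text{ or }~~~~~~\text{\emph{(b)}}~~\frac{s_\ell}{m}\leq\frac{1}{LN_\ell}.
\]
Then $\E[e(\hat{\bw})]\gtrsim dN_{h+1}/(m\log^3m)$.
\end{lemma}
\begin{proof}
\emph{The construction.} Let $d_0=\lceil160\log m\rceil$ and $b=100\sqrt{\log m}$. We use $k=\lfloor d/((h+1)d_0)\rfloor\geq d/\log^2m$ independent copies of a gadget, on disjoint sets of coordinates. A gadget has $h+1$ groups of variables $\bw^{(0)},\ldots,\bw^{(h)}\in[-1,1]^{d_0}$. For each level $\ell=0,\ldots,h$, draw independently a uniform $\bv_\ell\in\{-1,1\}^{d_0}$, a uniform set $H_\ell\subset\{1,\ldots,m\}$ of size $N_\ell$, and standard Gaussian vectors $\bxi_{\ell,i}\in\reals^{d_0}$ for $i\in H_\ell$. Define
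\[
\ba_{\ell,i}=\bxi_{\ell,i}-\frac{1}{N_\ell}\sum_{i'\in H_\ell}\bxi_{\ell,i'}-\gamma_\ell\bv_\ell~,~~~\text{ where }~~\gamma_\ell=\frac{2bN_{\ell+1}}{N_\ell}\leq\frac{b}{16}.
\]
Let $\beta_\ell(\bw)=\inner{\bv_\ell,\bw^{(\ell)}}/d_0\in[-1,1]$ and $\beta_{-1}\equiv1$. Each $i\in H_\ell$ receives the level-$\ell$ \emph{term}
\[
\max\left\{0~,~\beta_{\ell-1}(\bw)-\frac12+\frac{\inner{\ba_{\ell,i},\bw^{(\ell)}}}{b\,d_0}\right\},
\]
whose subgradient is taken to be $\mathbf{0}$ wherever the term vanishes. The loss $f_i(\cdot)$ is the sum of all terms that $i$ receives, over all levels and gadgets, divided by $3\log m$.

Call the instance \emph{valid} if $\norm{\ba_{\ell,i}}_\infty\leq b/8$ for all terms, and no index receives more than $\log m$ terms. There are at most $2kN_0\leq m$ terms in total. So with probability $1-o(1)$, all the Gaussian coordinates are at most $b/32$ in absolute value, which gives the first condition. The number of terms at an index is a sum of independent indicators with total mean at most $1$, so it is at least $t$ with probability at most $1/t!$. A union bound with $t=\lceil\log m\rceil$ gives the second condition with probability $1-o(1)$. In a valid instance, the subgradients of a term have $\ell_1$ norm at most $9/8$. Since $\norm{\cdot}_*=2\norm{\cdot}_1$ on the cube, \eqref{eq:lip} holds. The distribution in the lemma is this one, conditioned on validity. We analyze the unconditioned distribution and condition at the end.

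\emph{The error.} Dropping the maxima, the sum of all terms of one gadget is at least
\[
\sum_{\ell=0}^h\left(N_\ell\left(\beta_{\ell-1}(\bw)-\tfrac12\right)-2N_{\ell+1}\beta_\ell(\bw)\right).
\]
In a valid instance, equality holds at the point where $\bw^{(\ell)}=\bv_\ell$ for all $\ell$. So the value of the gadget at any $\bw$ exceeds its value at that point by at least
\[
\sum_{\ell<h}N_{\ell+1}(1-\beta_\ell(\bw))+2N_{h+1}(1-\beta_h(\bw)).
\]
This is non-negative, and it is at least $N_{h+1}$ if $\beta_h(\bw)<\frac38$. It therefore suffices to show, for each fixed gadget, that with probability $1-o(1)$ the instance is valid and $\beta_h(\hat{\bw})<\frac38$. The expected error under the conditioned distribution is then at least $(1-o(1))\,kN_{h+1}/(3m\log m)$, as required.

\emph{A censored run.} Fix a gadget. We may assume that the algorithm is defined, and respects its budgets, on every sequence of answers. In the \emph{censored} run, the level-$\ell$ terms of this gadget are omitted from all answers given before window $\ell$. Let $Q_\ell$ be the event that in this run, $\beta_\ell<\frac38$ at all points queried in windows $0,\ldots,\ell$. For $\ell=h$, we count the output as a queried point.

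In a valid instance, the level-$(\ell+1)$ terms vanish wherever $\beta_\ell<\frac38$. So if the instance is valid and all $Q_\ell$ occur, then the censored answers are the true answers. The two runs then coincide, and $\beta_h(\hat{\bw})<\frac38$. Since $h\leq\log_2\log m$, it remains to show that each $Q_\ell$ fails with probability $\Ocal(1/\log m)$.

\emph{One window.} Fix $\ell$. Condition on the randomness of the algorithm, and on all the randomness of the instance except $\bv_\ell$, $H_\ell$ and $(\bxi_{\ell,i})_i$ in our gadget. Define the \emph{label} of an index $i$ to be $\ba_{\ell,i}$ if $i\in H_\ell$, and blank otherwise. The censored run is now deterministic before window $\ell$. During that window, it depends only on the labels of the visited indices, because level $\ell+1$ is still omitted.

Given $\bv_\ell$, the $m$ labels are exchangeable. List the labels in the order in which their indices are first visited in window $\ell$, and pad the list to length $s_\ell$ with the labels of the smallest unvisited indices. Even though the indices are chosen adaptively, this list is distributed as the labels of $1,\ldots,s_\ell$. The points queried in windows $0,\ldots,\ell$ are a fixed function of the list.

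Suppose first that the list is generated with $\gamma_\ell$ replaced by $0$. Then it is independent of $\bv_\ell$. By Hoeffding's inequality, each queried point has $\beta_\ell\geq\frac38$ with probability at most $\exp(-9d_0/128)\leq m^{-11}$. So $Q_\ell$ fails with probability at most $2/m$. It remains to bound, for every fixed $\bv_\ell$, the total variation distance between the two distributions of the list. The pattern of blanks has the same distribution in both.

In case (b), the list is entirely blank except with probability $s_\ell N_\ell/m\leq1/L$, so the distance is at most $1/L$.

In case (a), let $M$ be the number of elements of $H_\ell$ that are missing from the list. It is hypergeometric, with mean at least $L^2N_{\ell+1}^2$ and variance at most its mean. By Chebyshev's inequality, $M\geq L^2N_{\ell+1}^2/2$ except with probability $4/L^2$. Fix such a pattern of blanks. In each of the $d_0$ coordinates, independently, the $N_\ell-M$ observed labels form a Gaussian vector with covariance $\Sigma=I-\mathbf{1}\mathbf{1}^\top/N_\ell$. Its mean is $\pm\gamma_\ell\mathbf{1}$ under one distribution and $\mathbf{0}$ under the other. Since $\Sigma\mathbf{1}=(M/N_\ell)\mathbf{1}$, the Kullback--Leibler divergence is
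\[
\frac{d_0\gamma_\ell^2}{2}\,\mathbf{1}^\top\Sigma^{-1}\mathbf{1}~=~\frac{d_0\gamma_\ell^2N_\ell(N_\ell-M)}{2M}~\leq~\frac{2d_0b^2N_{\ell+1}^2}{M}~\leq~\frac{4d_0b^2}{L^2}~\lesssim~\frac{1}{\log^2m}.
\]
By Pinsker's inequality, the total variation distance is $\Ocal(1/\log m)$.
\end{proof}

We now choose the windows and the sizes $N_\ell$ for each access model. In the first two cases, we take
\[
h=P~~,~~~~R=\left\lfloor\frac{(m/d)^{1-\alpha}}{4L^2}\right\rfloor~~,~~~~N_P=R~~,~~~~N_{P+1}=\frac{R}{32}.
\]
The assumptions of the theorem give $R\geq32$ for large $m$. Once its conditions are verified, \lemref{lem:chain} gives expected error $\gtrsim dR/(m\log^3m)\gtrsim(d/m)^\alpha/\log^7m$, as claimed. The inequalities $N_{\ell+1}\leq N_\ell/32$ will be immediate.

\emph{Adaptive access.} Let $\tau=1/(L^2R)$, and note that $\tau m\geq1$. Let each of the windows $0,\ldots,P-1$ consist of $m-\lceil\tau m\rceil$ visits. The last window then has $P\lceil\tau m\rceil\leq2P\tau m\leq m/(LR)$ visits, so it satisfies (b). For $\ell<P$, put $N_\ell=L^4R\,N_{\ell+1}^2$, so that window $\ell$ satisfies (a). The quantity $L^4RN_\ell$ is squared each time $\ell$ decreases by one. Hence
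\[
N_0=\frac{(L^4R^2)^{2^P}}{L^4R}\leq(L^2R)^{2^{P+1}-1}\leq\frac{m}{d}.
\]

\emph{Random reshuffling.} Let $\tau=1/(2LR)$. Place the boundaries between windows at the midpoints of passes $1,\ldots,P-1$, and $\lceil\tau m\rceil$ visits before the end of pass $P$. The last window has at most $m/(LR)$ visits, so it satisfies (b).

A window that starts at the midpoint of one pass and ends in the next misses every index that lies both in the first half of the former and in the unread part of the latter. The number of such indices is hypergeometric, since the permutations are independent. Its mean is $(1+o(1))m/4$ for windows $1,\ldots,P-2$. For window $P-1$, when $P\geq2$, its mean is $(1+o(1))\tau m/2$, and $\tau m\geq m^{2/3}$. Window $0$ misses all the indices in the rest of the first pass. By Chebyshev's inequality, with probability at least $\frac12$, each of the windows $0,\ldots,P-2$ misses at least $m/8$ indices and window $P-1$ misses at least $\tau m/4$.

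For every such sequence of indices, condition (a) holds with $N_{P-1}=8L^3R^3$ and $N_\ell=8L^2N_{\ell+1}^2$ for $\ell<P-1$. Moreover,
\[
N_0\leq8L^2N_0=(64L^5R^3)^{2^{P-1}}\leq(4L^2R)^{3\cdot2^{P-1}}\leq\frac{m}{d}.
\]
The distribution in \lemref{lem:chain} does not depend on the sequence of indices. So we can apply the lemma conditionally on the sequence and then average, losing a factor of $2$.

\emph{With replacement.} Take $h=0$, $N_0=\lfloor m/d\rfloor$ and $N_1=2^{-P-1}\sqrt{N_0}/L$. The assumptions give $1\leq N_1\leq N_0/32$. The number of indices that are never sampled has mean $m(1-1/m)^{Pm}\geq4^{-P}m\geq m/\log^2m$. Its variance is at most its mean, since the corresponding indicators are negatively correlated. So with probability at least $\frac12$, this number is at least $4^{-P}m/2$, and then (a) holds. Averaging as before, the expected error is $\gtrsim dN_1/(m\log^3m)\gtrsim\sqrt{d/m}/\log^6m$.

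In all three cases, the bound holds on average over a distribution of instances, and hence for some fixed instance.\qed

\section{Summary and Open Questions}\label{sec:summary}

We determined, up to logarithmic factors, the minimax error of few-pass convex Lipschitz optimization under the three standard sampling schemes. Sampling without replacement is polynomially better than sampling with replacement from the first pass. From the second pass, a single shuffle is polynomially better than reshuffling, and no other way of accessing the data improves on it.

Several questions remain. First, the dependence on $d$ is tight on the cube, but in Euclidean geometry our bounds leave a gap of $\sqrt{d}$. Closing it would show for which dimensions one pass beats the rate $1/\sqrt{m}$. Second, our algorithm evaluates two subgradients per visit, and we have not determined the exponents when only one is allowed. Third, the lower bounds require $d\geq\log^2m$, and the rates in constant dimension may be different. Finally, the algorithm was designed to reach the right exponents, and its constants and logarithmic factors are large. It would be useful to have a method with similar guarantees and $\tilde{\Ocal}(d)$ time per step and memory.

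\end{document}
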